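# On critical points and extrema of functionals with expanding gradient

Claude

*Autonomous unpublished manuscript*

**Introduction.** Let $f$ be a functional with gradient $F$ on a reflexive Banach space $E$. The main theorem of Nečas and Poracká [1, Theorem 1], also announced by Vajnberg, derives the existence of a minimum of $f$ from the inequality

$$D^2f(x,h,h)\ge\gamma(\|h\|)\,\|h\| \tag{1}$$

and a growth condition on the continuous function $\gamma\ge0$. The minimum is unique if $\gamma(t)>0$ for $t>0$. We drop the growth condition and replace (1) by its consequence

$$\|F(x)-F(y)\|\ge\gamma(\|x-y\|), \tag{2}$$

which involves neither a sign nor a second differential.

The main result is Theorem 1. Let $F$ be demicontinuous, and let $f$ be the sum of a weakly lower semicontinuous functional and a functional with weakly continuous gradient. If (2) holds with $\gamma(t)>0$ for $t>0$, then $F$ maps $E$ bijectively onto $E^*$ and has a uniformly continuous inverse. If $f$ is also bounded below, its unique critical point is the minimum, and convexity follows as a conclusion. When one of the two summands is absent, positivity of $\gamma$ at a single point already makes $F(E)$ dense. Theorem 2 is a local version for continuous gradients. Theorem 3 treats $\gamma(t)=ct$ without any decomposition of $f$.

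The usual extensions of [1] keep a sign condition. This is so for uniformly convex functionals [2], and for operators of class $(S_+)$, where degree theory gives invariance of domain [3]. Without a sign one meets Nirenberg's problem on expanding maps [4]. For general continuous maps its answer is negative (Morel and Steinlein [5]; in Hilbert space, Ives and Preiss [6]). The positive results closest to ours, by Chang and Li [7], Cramer and Ray [8], and Bae and Yie [9], assume that the map is differentiable or already known to be open. We assume neither, and $F$ need not be locally Lipschitz. For quadratic $f$, the step from (1) to (2) is the step from coercivity to the inf–sup condition.

The proof is a minimax argument for $f(x)-f(x+h)$ as a function of both variables. Deville and Hájek [10] applied Ekeland's principle to such a difference with $h$ fixed. The use of that principle on a space of maps is standard [11], and linking by compact perturbations of the identity goes back to Benci and Rabinowitz [12]. The strongly indefinite minimax theorems of [13] and [14] require a weakly continuous gradient, which we do not have. Lemma 2 takes their place.

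**Terminology and notation.** Spaces are real, $B(x,r)$ is a closed ball, and $ph$ is the value of $p\in E^*$ at $h$. Weak convergence is written $\rightharpoonup$. Weak lower semicontinuity is meant sequentially. An operator is *weakly continuous* if it preserves weak convergence of sequences, and *strongly continuous* if it turns weak convergence of sequences into norm convergence. The function $\gamma:[0,\infty)\to[0,\infty)$ is always continuous. We call it *positive* if $\gamma(t)>0$ for all $t>0$. The gradients of $f,f_1,q,k$ are denoted by $F,F_1,q',k'$.

A functional $f$ is *regular* on an open set if it has a bounded linear Gateaux differential there and $x\mapsto F(x)h$ is continuous for each $h$. By the uniform boundedness principle, $F$ is then locally bounded. Hence $f$ is continuous and $F(x)h$ is jointly continuous in $(x,h)$.

**Remark 1.** Besides the theorems of Schauder and Eberlein–Šmulian, we use the following facts.

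a) (Ekeland; see [11].) Let $J$ be lower semicontinuous and bounded below on a complete metric space, with $J(Z_0)<\infty$. Then there is $Z$ such that $J(Z)+d(Z,Z_0)\le J(Z_0)$ and $J(Z')\ge J(Z)-d(Z,Z')$ for all $Z'$.

b) (Troyanski's theorem with Asplund averaging; see [15, II.4 and VII.1].) For each $\lambda>1$, a reflexive space has a locally uniformly convex, Fréchet differentiable norm with $|h|\le\|h\|\le\lambda|h|$.

c) (Namioka [16].) A norm-to-weak continuous map from an open subset of a Banach space into a Banach space is norm continuous at a dense set of points.

**Remark 2.** Let $V$ be reflexive, let $b>0$, and take $|\cdot|$ as in b). Let $\kappa$ be a strictly increasing, unbounded $C^1$ function on $[0,b/\lambda)$ with $\kappa(0)=\kappa'(0)=0$. Put $k(h)=\kappa(|h|)$ for $|h|<b/\lambda$, and $k(h)=\infty$ otherwise. We call $k$ a *barrier of radius $b$*.

A barrier is weakly lower semicontinuous. It is $C^1$ on the open set $\{k<\infty\}\subset\{\|h\|<b\}$, and $\|k'(h)\|\le\kappa'(|h|)$. Local uniform convexity gives

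$$h_n\rightharpoonup h,\quad k(h_n)\to k(h)<\infty\quad\Longrightarrow\quad h_n\to h. \tag{3}$$

Given $a<b$ and $\varepsilon>0$, we may take $\lambda<b/a$ and arrange that $\|k'(h)\|\le\varepsilon$ for $\|h\|\le a$.

**Remark 3.** Let $f$ be regular and satisfy (2) with positive $\gamma$. Suppose that the $x_n$ lie in a closed ball inside the domain and that $F(x_n)\to p$. Then $\gamma(\|x_n-x_j\|)\to0$, so $(x_n)$ is a Cauchy sequence. Its limit solves $F(x)=p$.

**Definition.** A functional $f$ is *admissible* on an open set if $f=f_0+f_1$ there, where $f_0$ and $f_1$ are regular, $f_0$ is weakly lower semicontinuous, and $F_1$ is weakly continuous.

For instance, $f_1$ may be any continuous quadratic form. In Hilbert space, a regular $f$ is therefore admissible whenever $f+K\|\cdot\|^2$ is weakly lower semicontinuous for some $K$.

**Lemma 1.** *Let $E$ be reflexive, let $f$ be admissible on $U$, and let $D$ be a closed convex set with nonempty interior such that $D+B(0,b)\subset U$. Then there is a functional $q$, regular on a neighbourhood of $B(0,b)$, such that $q(0)=0$, $\|q'(h)\|\to0$ as $h\to0$, and*

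$$\liminf\,[f(x_n+h_n)-q(h_n)]\ge f(x+h)-q(h) \tag{4}$$

*whenever $x_n\to x$ in $D$, $h_n\rightharpoonup h$ and $\|h_n\|\le b$.*

**Proof.** By Remark 1c), $F_1$ is norm continuous at some $y\in D$. Put

$$q(h)=f_1(y+h)-f_1(y)-F_1(y)h.$$

Only (4) needs proof. We have

$$f_1(x_n+h_n)-f_1(y+h_n)=\int_0^1F_1\big(y+s(x_n-y)+h_n\big)(x_n-y)\,ds.$$

The integrands converge for each $s$. They are uniformly bounded, since every sequence of the arguments of $F_1$ has a subsequence converging weakly in $U$. Thus the left side tends to $f_1(x+h)-f_1(y+h)$. Together with the weak lower semicontinuity of $f_0$, this gives (4). ∎

A *weight* is a Lipschitz function $w$ on $E$ with $0<\inf w\le\sup w<\infty$. Let $d_w(x,y)$ be the infimum of $\int w\,ds$ over polygonal paths from $x$ to $y$. This metric lies between two positive multiples of the norm distance.

**Lemma 2.** *Let $V$ be a reflexive closed subspace of a Banach space $E$, let $k$ be a barrier of radius $b$ on $V$, and let $w$ be a weight. Put $D=\{x:d_w(x_0,x)\le R\}$, where $0<R\le\infty$. Let $f$ be regular on a neighbourhood of $D+B(0,b)$, and let $q$ be regular on a neighbourhood in $V$ of $V\cap B(0,b)$, with $q(0)=0$. Assume (4) whenever $x_n\to x$ in $D$, $h_n\rightharpoonup h$ in $V$ and $\|h_n\|\le b$. Then*

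$$L=\sup_{k(h)<\infty}\,[f(x_0)-f(x_0+h)+q(h)-k(h)]$$

*is finite. If $L<R$, then for every $\varepsilon>0$ there are $x\in E$ and $h\in V$ such that $d_w(x_0,x)\le L$, $k(h)<\infty$, and*

$$\|F(x+h)-F(x)\|\le w(x),\qquad \big\|F(x+h)|_V-q'(h)+k'(h)\big\|\le\varepsilon. \tag{5}$$

**Proof.** Put $\Psi(x,h)=f(x)-f(x+h)+q(h)$ and $\Phi=\Psi-k$, with $\Phi=-\infty$ where $k=\infty$. The two norms in (5) are the norms of the partial gradients of $\Phi$.

Consider all bounded, strongly continuous maps $Z=(X,C):V\to D\times V$. They form a complete metric space under

$$d(Z,\tilde Z)=\sup_{\theta\in V}\max\big\{d_w(X(\theta),\tilde X(\theta)),\ \varepsilon\|C(\theta)-\tilde C(\theta)\|\big\}.$$

With each $Z$ associate

$$z(\theta)=(X(\theta),\,\theta+C(\theta)),\qquad J(Z)=\sup_{\theta\in V}\Phi(z(\theta)).$$

As a supremum of lower semicontinuous functions, $J$ is lower semicontinuous. The map $-C$ is continuous and compact, and it takes a large ball of $V$ into itself. By Schauder's theorem, $\theta+C(\theta)=0$ for some $\theta$. Since $\Phi(x,0)=0$, we obtain $J\ge0$.

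Let $M(Z)=\{\theta:\Phi(z(\theta))=J(Z)\}$. We first prove a compactness property.

(∗) *If $Z_n\to Z$ and $\liminf\Phi(z_n(\theta_n))\ge J(Z)$, then a subsequence of $(\theta_n)$ converges in norm to a point of $M(Z)$.*

Write $z_n(\theta_n)=(x_n,h_n)$. Eventually $\|h_n\|<b$, so $(\theta_n)$ is bounded, and we may assume $\theta_n\rightharpoonup\theta$. Let $z(\theta)=(x,h)$. Strong continuity of $Z$ and uniform convergence give $x_n\to x$ and $C_n(\theta_n)\to C(\theta)$. Hence $h_n\rightharpoonup h$. By (4) and the weak lower semicontinuity of $k$,

$$J(Z)\le\liminf\Phi(x_n,h_n)\le\Psi(x,h)-\limsup k(h_n)\le\Psi(x,h)-k(h)\le J(Z).$$

Therefore $\theta\in M(Z)$ and $k(h_n)\to k(h)<\infty$. By (3), $h_n\to h$, and so $\theta_n\to\theta$. This proves (∗).

Taking $Z_n=Z$ shows that $J(Z)$ is finite and that $M(Z)$ is nonempty and norm compact. In particular $L=J(Z_0)$ is finite, where $Z_0$ is the constant map $(x_0,0)$.

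Now let $Z$ be given by Remark 1a), and write $M=M(Z)$. Then $d(Z,Z_0)\le L$. Suppose that (5) fails at $z(\theta)$ for every $\theta\in M$. Put

$$N_\theta(u,v)=\max\{w(X(\theta))\|u\|,\ \varepsilon\|v\|\}.$$

For each $\theta\in M$ there is then a vector $e\in E\times V$ with

$$N_\theta(e)<1,\qquad \Phi'(z(\theta))e>1.$$

For this $e$, both inequalities persist near $\theta$. A finite partition of unity on $M$ therefore yields a map $W_0=\sum\psi_ie_i$ which satisfies both on all of $M$.

The weak and norm topologies agree on the compact set $M$, and the weak topology of $V$ is completely regular. Hence each $\psi_i$ extends to a weakly continuous function $V\to[0,1]$. Set

$$W(\theta)=\frac{W_0(\theta)}{\max\{1,N_\theta(W_0(\theta))\}}.$$

This map is bounded and strongly continuous, equals $W_0$ on $M$, and satisfies $N_\theta(W(\theta))\le1$ everywhere.

Let $Z_\tau=Z-\tau W$ for small $\tau>0$. Since $w$ is Lipschitz, $d(Z,Z_\tau)\le\tau+O(\tau^2)$. Since $L<R$, the map $Z_\tau$ belongs to our space. Choose $\theta_\tau\in M(Z_\tau)$. By the choice of $Z$,

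$$\Phi\big(z(\theta_\tau)-\tau W(\theta_\tau)\big)=J(Z_\tau)\ge J(Z)-\tau-O(\tau^2)\ge\Phi(z(\theta_\tau))-\tau-O(\tau^2).$$

By (∗), $\theta_\tau\to\theta\in M$ along some sequence $\tau\to0$. The mean value theorem gives points $\xi_\tau\to z(\theta)$ with $\Phi'(\xi_\tau)W(\theta_\tau)\le1+O(\tau)$. As $\Phi$ is regular near $z(\theta)$, we get $\Phi'(z(\theta))W(\theta)\le1$. This contradicts the construction of $W$. ∎

**Lemma 3.** *Let $f$ be regular on a Banach space $E$, and let $V$ be a reflexive closed subspace. Assume that $\dim V<\infty$ or that $f$ is weakly lower semicontinuous. Let $0<a<b$ and $m>0$, and suppose that $\|F(x)-F(y)\|>m$ whenever $a\le\|x-y\|\le b$. For $x_0\in E$ and $p\in E^*$ put*

$$L_V=\sup\{f(x_0)-f(x_0+h)+ph:\ h\in V,\ \|h\|\le b\}.$$

*Then $L_V<\infty$ and*

$$\inf\big\{\|(F(y)-p)|_V\|:\ \|y-x_0\|\le a+L_V/m\big\}=0.$$

**Proof.** In both cases (4) holds with $q=0$, and $L_V$ is finite by weak compactness. Choose a barrier of radius $b$ with $\|k'(h)\|\le\varepsilon$ for $\|h\|\le a$. Apply Lemma 2 to $f-p$ with $w\equiv m$ and $R=\infty$. Then $\|x-x_0\|\le L_V/m$, and the first inequality in (5) forces $\|h\|<a$. For $y=x+h$, the second gives $\|(F(y)-p)|_V\|\le2\varepsilon$. ∎

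**Theorem 1.** *Let $E$ be reflexive, and let $f$ be regular on $E$ and satisfy (2) for all $x,y\in E$.*

I. *Let $\gamma(t)>0$ for at least one $t>0$. If $f$ is weakly lower semicontinuous, then for each $p\in E^*$ there is a bounded sequence $(x_n)$ with $\|F(x_n)-p\|\to0$. If instead $F$ is weakly continuous, then $F(E)=E^*$.*

II. *Let $\gamma$ be positive and let $f$ be admissible on $E$. Then for each $p\in E^*$ the functional $f-p$ has exactly one critical point $G(p)$. For $t>0$ and $n=1,2,\dots$,*

$$\|p-\tilde p\|<n\gamma(t)\quad\Longrightarrow\quad\|G(p)-G(\tilde p)\|<nt. \tag{6}$$

III. *Under the assumptions of II, let $f$ be bounded below. Then $f$ is strictly convex. Every $f-p$ attains its minimum exactly at $G(p)$, and all its minimizing sequences converge in norm to $G(p)$.*

**Proof.** I. Choose $0<a<b$ and $m>0$ with $\gamma>m$ on $[a,b]$. The first assertion is Lemma 3 with $V=E$.

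If $F$ is weakly continuous, then $F$ and $f$ are bounded on bounded sets. So $L_V$ is bounded independently of the finite-dimensional subspace $V$. By Lemma 3, $p$ lies in the weak closure of $F(B)$ for one closed ball $B$. The set $F(B)$ is weakly sequentially compact, hence weakly compact, and so it contains $p$.

II. Uniqueness follows from (2). For existence, take $q$ from Lemma 1 with $D=E$ and $b=1$, and fix a barrier $k$ of radius $1$ on $V=E$. Put $m=\min_{[2,4]}\gamma$. Choose first $a\in(0,1)$ and then $\delta>0$ so that

$$\|q'(h)\|+\|k'(h)\|\le \frac m8\ \text{ for }\|h\|\le a,\qquad \delta\le\frac m8,\qquad\delta<\min_{[a,1]}\gamma.$$

Fix $p$ and let $A=\{x:\|F(x)-p\|<m/2\}$. By (2), no two points of $A$ have their distance in $[2,4]$. For $0<\varepsilon\le\delta$ define the weight

$$w(x)=\max\big\{\varepsilon,\ \delta\min(1,\operatorname{dist}(x,A))\big\},$$

where the distance to the empty set is $\infty$.

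Apply Lemma 2 to $f-p$ with $x_0=0$ and $R=\infty$. Here $L\le L_0+\|p\|$, with $L_0$ independent of $p$ and $\varepsilon$. We obtain $x=x_\varepsilon$ and $h=h_\varepsilon$ with $d_w(0,x)\le L$, $\|h\|<1$, and

$$\gamma(\|h\|)\le w(x),\qquad \|F(x)-p\|\le w(x)+\varepsilon+\|q'(h)\|+\|k'(h)\|. \tag{7}$$

Since $w\le\delta$, the first inequality gives $\|h\|<a$. The second then gives $\|F(x)-p\|\le3m/8$. Thus $x\in A$, so in fact $w(x)=\varepsilon$. Using (7) again, we find that $h_\varepsilon\to0$ and $F(x_\varepsilon)\to p$ as $\varepsilon\to0$.

We show that the $x_\varepsilon$ are bounded. Every path whose ends are at distance at least $4$ contains a point at distance at least $1$ from $A$. Suppose not, and take $y_0\in A$ at distance less than $1$ from the initial point. The path contains a point at distance exactly $3$ from $y_0$. That point is at distance less than $1$ from some $y_1\in A$. Then $2<\|y_1-y_0\|<4$, which is impossible.

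Such a path therefore has an arc of length $1/2$ on which $w\ge\delta/2$, and its weighted length is at least $\delta/4$. A path from $0$ to $x$ contains $\lfloor\|x\|/4\rfloor$ consecutive paths of this kind. Consequently

$$\|x_\varepsilon\|\le4+16(L_0+\|p\|)/\delta.$$

By Remark 3, $x_\varepsilon$ converges to a solution $G(p)$ of $F(x)=p$. The same estimate shows that $G$ is bounded on bounded sets. Hence $G$ is continuous, again by Remark 3.

Let $\|p-\tilde p\|<\gamma(t)$. On the segment from $p$ to $\tilde p$, the continuous function $\|G(\cdot)-G(p)\|$ starts at $0$ and, by (2), never equals $t$. This proves (6) for $n=1$. The general case follows by dividing the segment into $n$ equal parts.

III. Let $x\in E$ and $0<\mu<n\gamma(t)$. Ekeland's principle gives $y$ with $\|F(y)\|\le\mu$ and $\mu\|x-y\|\le f(x)-\inf f$. By (6), $\|y-G(0)\|<nt$. Letting $\mu\to n\gamma(t)$, we obtain

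$$f(x)-\inf f\ge n\gamma(t)\,\big(\|x-G(0)\|-nt\big). \tag{8}$$

With $n=1$ and $t$ arbitrarily small, (8) shows that minimizing sequences converge to $G(0)$. Hence $G(0)$ is the unique point of minimum. With $t=1$ and $n$ large, (8) shows that every $f-p$ is bounded below, so the same conclusions hold for $f-p$.

In particular, each $x$ is the unique point of minimum of $f-F(x)$. That is, $f(y)>f(x)+F(x)(y-x)$ for $y\ne x$, and so $f$ is strictly convex. ∎

**Remark 4.** Theorem 1 contains Theorems 1, 5 and 6 of [1]. The growth condition there gives $\gamma(t_0)>0$ for some $t_0>0$. By homogeneity in $h$, (1) then holds with $ct$ in place of $\gamma(t)$, where $c=\gamma(t_0)/t_0$. The mean value theorem yields

$$(F(x)-F(y))(x-y)\ge c\|x-y\|^2.$$

So (2) holds with a positive $\gamma$, and $f$ is convex. Being the supremum of its tangent affine functionals, $f$ is weakly lower semicontinuous, and hence continuous. A continuous convex Gateaux differentiable functional is regular. Parts II and III now apply with $f_1=0$.

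Part II also covers saddle points of infinite index and coindex. A simple example is $\sum_j(-1)^j|x_j|^r$ on $\ell_r$, $2\le r<\infty$. A finite-dimensional counterpart of the convexity assertion in III is due to Ball [17].

**Theorem 2.** *Let $E$ be reflexive, let $U\subset E$ be open, and let $f\in C^1(U)$ satisfy (2) on $U$ with positive $\gamma$. Suppose that each point of $U$ has a neighbourhood on which $f$ or $-f$ is admissible. Then $F$ is an open map. If $U=E$, the conclusions of Theorem 1, II hold, and so do those of III when $f$ is bounded below.*

**Proof.** We may assume that the point in question is $0$, that $F(0)=0$, and that $f$ is admissible on $\{\|x\|<4r\}$, where $r$ is as small as we like. Take $q$ from Lemma 1 for the set $B(0,2r)$ and the radius $r$. Put $m=\min_{[r/2,2r]}\gamma$. Choose $b\in(0,r]$ and then $\delta>0$ so that

$$\|F(h)\|+\|q'(h)\|\le\frac m8\ \text{ for }\|h\|\le b,\qquad\delta\le\frac m8,\qquad\delta<\min_{[b/4,b]}\gamma.$$

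Take a barrier of radius $b$ on $V=E$ with $\lambda=2$, such that $\kappa'\le m/4$ on $[0,b/4]$ and $\kappa(t)\ge mt/4-\delta r/2$ for all $t$. Then

$$f(0)-f(h)+q(h)-k(h)\le\frac m8\|h\|-k(h)\le\frac{\delta r}2.$$

For $0<\varepsilon\le\delta$ choose a weight with values in $[\varepsilon,\delta]$, equal to $\varepsilon$ on $B(0,r/2)$ and to $\delta$ outside $B(0,r)$. With $x_0=0$ and $R=\delta r$, the set $D$ of Lemma 2 lies in $B(0,2r)$.

Let $\|p\|<\delta/2$. For $f-p$ we have $L\le\delta r/2+b\|p\|<R$. Lemma 2 gives $x\in B(0,2r)$ and $h$ with $\|h\|<b$ satisfying (7). Hence $\|h\|<b/4$, and

$$\|F(x)\|\le\|p\|+2\delta+\frac m8+\frac m4<m.$$

By (2), $\|x\|<r/2$, so $w(x)=\varepsilon$. As $\varepsilon\to0$, (7) gives $h\to0$ and $F(x)\to p$. By Remark 3, $p\in F(B(0,r/2))$. Thus $F$ is open.

For $U=E$ we finish by the usual connectedness argument (compare [9]). The image of $B(x,t)$ is closed by Remark 3, and the image of its interior is open. By (2), these two images have the same intersection with the ball $\{p:\|p-F(x)\|<\gamma(t)\}$. Both therefore contain this ball. Since its radius does not depend on $x$, surjectivity and (6) follow. The proof of III applies unchanged. ∎

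**Theorem 3.** *Let $f$ be regular on a Banach space $E$, and let $\|F(x)-F(y)\|\ge c\|x-y\|$ for all $x,y$, where $c>0$.*

I. *For all $x\in E$ and $r>0$, the weak\* closure of $F(B(x,r))$ contains $B(F(x),cr)$.*

II. *Let $E$ be a Hilbert space, identified with its dual, and put*

$$\mu(x,s)=\inf_{\dim V<\infty}\ \sup_{y\in B(x,s)}\operatorname{dist}(F(y),V).$$

*If $\liminf_{s\to0+}\mu(x,s)^2/s=0$ for every $x$, then $F$ is bijective. This applies when $F$ is locally the sum of a compact map and a Hölder map with exponent greater than $1/2$.*

**Proof.** I. Let $\|p-F(x)\|<\sigma^2cr$ with $0<\sigma<1$, and let $\dim V<\infty$. Apply Lemma 3 with $x_0=x$, $a=\sigma b$ and $m=\sigma^2cb$. The restriction of $f$ to $x+V$ is $C^1$, so $L_V\le b\|p-F(x)\|+o(b)$. For small $b$ we get $a+L_V/m<r$. As $V$ is arbitrary, $p$ lies in the weak\* closure of $F(B(x,r))$. Such $p$ are dense in $B(F(x),cr)$.

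II. Fix $p$. The function $\|F(\cdot)-p\|$ is lower semicontinuous. By Ekeland's principle there is $x$ such that, with $\rho=\|F(x)-p\|$,

$$\|F(y)-p\|\ge\rho-\frac c2\|y-x\|\quad\text{for all }y.$$

Suppose that $\rho>0$, and let $0<s<\rho/c$. Let $P$ be the orthogonal projection onto a finite-dimensional subspace $V$ containing $p$. The ball $B(F(x),cs)$ contains a point at distance $\rho-cs$ from $p$. By I, the infimum of $\|P(F(y)-p)\|$ over $y\in B(x,s)$ is therefore at most $\rho-cs$. Also

$$\|F(y)-p\|^2=\|P(F(y)-p)\|^2+\operatorname{dist}(F(y),V)^2.$$

Taking the infimum over $V$, we obtain

$$(\rho-cs/2)^2\le(\rho-cs)^2+\mu(x,s)^2.$$

Thus $\mu(x,s)^2\ge c\rho s/4$ for all small $s$, contrary to the assumption. Hence $F(x)=p$. ∎

**Remark 5.** In Theorem 1, II it is essential that $F$ is a gradient: the shift on $\ell_2$ is a weakly continuous isometry which is not onto. Reflexivity is also essential. For a nonreflexive space $Y$, let $E=Y\times Y^*$ and $f(y,y^*)=y^*y$. The gradient $(y,y^*)\mapsto(y^*,y)$ is a linear isomorphism onto a proper subspace of $Y^*\times Y^{**}$.

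We do not know whether admissibility can be omitted altogether from Theorem 1, II. For $\gamma(t)=ct$ in Hilbert space, Theorem 3 shows that a counterexample would have a weakly dense range and could not be locally Hölder with exponent greater than $1/2$.
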